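\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Nc}{N_{\rm comp}}

\begin{document}

\title{Sharp Asymptotic Limits on the Value of Short-Term Outcomes in Group Sequential and Adaptive Trial Designs: Impact of Prognostic Strength, Timing, and Enrollment Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short-term outcomes of pipeline participants (those whose primary outcome is pending) make interim estimates more precise. How much sample size can any design gain from them? We study this question under local asymptotics with administrative censoring, in the model that assumes only equal randomization and a bounded primary outcome. Consider any adaptive design with finitely many analyses and actions, in which enrollment never speeds up and no analysis precedes the first primary outcome. We show that, along a submodel through any given reference distribution, every limiting law of its decisions is reproduced by a design that ignores the pipeline, with all sample sizes and analysis times multiplied by $2/(1+\sqrt{1-q})$. Here $q<1$ is the share of the efficient variance due to variables seen before the primary outcome. No smaller factor works for all such designs. It follows that at a constant enrollment rate, for every Type I error and power, these designs save at most the fraction $(1-\sqrt{1-q})/2$ of the expected sample size of the best baseline-adjusted design that ignores the pipeline. This is about $q/4$ for small $q$, whereas an equally prognostic baseline variable can save the fraction $q$. Two-stage designs approach the bound as the error rates tend to zero. We also characterize the smallest factor for an arbitrary finite schedule of analyses, and compute it for enrollment with bounded acceleration.
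\end{abstract}

\section{Introduction} \label{sec:intro}

When the primary outcome of a trial is delayed, each interim analysis finds some participants in the pipeline. Their baseline variables and short-term outcomes are available to the monitoring committee. In the MISTIE-II stroke trial, for example, the primary outcome was disability at 180 days, and disability was also recorded at 30 and 90 days.

\citet{qian} derived the best precision gain from such variables at a single analysis. They showed that a baseline variable gives at least as large a gain as an equally prognostic short-term outcome, and that equality is possible. Their simulations show a wide gap in sample size. A baseline variable explaining 35\% of the variance lowered the expected sample size under the null from 318 to 227. A short-term outcome explaining 30\% lowered it only to 309. This leaves open whether a better design could close the gap.

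Many methods use pipeline data; see \citet{galbraith}, \citet{vl2020,vl2022}, \citet{tsiatis}, and the review by \citet{mw}. \citet{hj} computed optimal group sequential tests for delayed responses and examined short-term endpoints numerically. \citet{parsons} give information formulas under several enrollment patterns. The closest lower bound we know of is that of \citet{wang}, who finds the minimax power at one fixed date in a Gaussian model with an early outcome.

A bound for each single analysis does not directly give a bound for a sequential design. Efficiency bounds are proved in a least favorable submodel \citep{stein}, and with a pipeline this submodel changes from one analysis to the next. A design need not use efficient estimators, and it may be tailored to a planning guess about the effect on the short-term outcome. Our main step is to find one submodel that serves all analyses at once. Within it, a slightly longer trial that sees only completers (participants whose primary outcome is observed) can simulate the original trial. The argument does not involve the error rates or the goal of the trial. It therefore also covers sample size re-estimation and adaptive enrichment with finitely many options.

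There are three main implications. Each concerns the local asymptotic setting of Section~\ref{sec:notation}, with no analysis before the first primary outcome. First, if enrollment never speeds up, all pipeline data can be replaced by lengthening the trial by the factor $2/(1+\sqrt{1-q})$, with $q$ defined in Section~\ref{sec:notation}. Second, at a constant enrollment rate the same factor bounds the gain in expected sample size at every Type I error and power. For the short-term outcome in the simulations above, the bound that accounts for its timing is 7.4\%. Third, if enrollment rates can rise by a factor $\rho$, the required lengthening is about $q\rho/(1+\sqrt\rho)^2$ for small $q$. It approaches the value for a baseline variable only as $\rho\to\infty$.

Section~\ref{sec:notation} gives the setting. Section~\ref{sec:main} contains the replacement theorems, and Section~\ref{sec:ess} the bounds on expected sample size. We evaluate the bounds for MISTIE-II in Section~\ref{sec:app} and list limitations in Section~\ref{sec:disc}. Proofs are in the Supplementary Material.

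\section{Notation and Assumptions} \label{sec:notation}

A participant's full data are $(W,A,L_1,\dots,L_J)$, where $W$ holds the baseline variables, $A\in\{0,1\}$ is the study arm, and $L_J=Y$ is the primary outcome. The variables $W,L_1,\dots,L_{J-1}$ may be of any type. We observe $(W,A)$ at enrollment and $L_j$ after a delay $d_j$, where $0=d_0\le d_1\le\dots\le d_J=d$ and $d>0$. There is no other missingness.

The trial enrolls from $G\ge1$ disjoint subpopulations. Participants are independent, and identically distributed within each subpopulation. Laws, effects, variances and enrollment curves may depend on the subpopulation, whose index we suppress. The model consists of all laws $P$ satisfying the following assumption.

\begin{assumption} \label{a:model}
$A$ is Bernoulli$(1/2)$ and independent of $W$, and $|Y|$ is bounded by a fixed constant.
\end{assumption}

Let $\psi(P)=E(Y\mid A=1)-E(Y\mid A=0)$ and $Q_j(a)=E(Y\mid W,L_1,\dots,L_j,A=a)$. Define
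\[
D_0=Q_0(1)-Q_0(0)-\psi(P),\qquad D_j=2(2A-1)\{Q_j(A)-Q_{j-1}(A)\}\quad(1\le j\le J).
\]
These variables are bounded, $ED_0=0$, and $E(D_j\mid W,A,L_1,\dots,L_{j-1})=0$ for $j\ge1$. In particular they are uncorrelated. We count participants in units of $n$ and let $n\to\infty$.

\begin{assumption} \label{a:local}
We are given reference laws $P_n$ in the model for which $\sqrt n\,\psi(P_n)\to\Delta^*\in\mathbb R$ and $E_{P_n}D_j^2\to\sigma_j^2$, with $\sigma_J>0$.
\end{assumption}

From now on $D_j$ is computed under $P_n$, and indices with $\sigma_j=0$ are omitted. Put
\[
\sigma^2=\sum_j\sigma_j^2,\qquad q=1-\frac{\sigma_J^2}{\sigma^2},\qquad I(m)=\Big(\sum_j\frac{\sigma_j^2}{m_j}\Big)^{-1},
\]
with $I(m)=0$ if some $m_j=0$. Thus $1/\{nI(m)\}$ is the efficient variance when $nm_0$ participants are enrolled and $nm_j$ have $L_j$ observed. For $J=2$ this is Lemma 1 of \citet{qian}. In their notation,
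\[
(\sigma_0^2,\sigma_1^2,\sigma_2^2)=\sigma_u^2\,(\gamma/2,\ R^2_{L\mid W},\ 1-R^2_W-R^2_{L\mid W}).
\]
Here $\sigma_u^2$ is the unadjusted estimator's variance per participant and $\gamma$ is the treatment effect heterogeneity. The quantities $R^2_W$ and $R^2_{L\mid W}$ are the proportions of variance explained by $W$ and, in addition, by $L_1$.

For a vector $\theta=(\theta_j)$ and large $n$, define local alternatives by
\[
\frac{dP_{n,\theta}}{dP_n}=\prod_j\Big(1+\frac{\theta_jD_j}{\sigma_j^2\sqrt n}\Big).
\]
They belong to the model, and $\sqrt n\,\psi(P_{n,\theta})$ converges to the \emph{local effect} $\Delta=\Delta^*+\sum_j\theta_j$; see Section~\ref{s:prelim}. A \emph{direction} is a vector $c$ with $\sum_jc_j=1$. It defines the submodel $\theta=(\Delta-\Delta^*)c$, $\Delta\in\mathbb R$, which passes through the reference law. The information in this submodel is
\[
I_c(m)=\sum_j c_j^2m_j/\sigma_j^2 .
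\]

A \emph{schedule} is a finite rooted tree that does not depend on $n$. Each internal node $\nu$ is an analysis at a time $t_\nu\ge0$, and times increase along branches. The edges leaving $\nu$, at least two in number, are the available actions. Examples are stopping enrollment, dropping a subpopulation, choosing the next analysis time, and rejecting a set of hypotheses.

Each branch carries an enrollment curve $e$ for each subpopulation, meaning that $\lfloor ne(t)\rfloor$ participants have entered by time $t$. The curves are continuous, nondecreasing, and zero for $t\le0$. All branches through $\nu$ share the same curve $e_\nu$ up to time $t_\nu$. The amounts of data at $\nu$ are
\[
m_j(\nu)=e_\nu(t_\nu-d_j).
\]
A \emph{design} on the schedule specifies, for each $n$, arbitrary and possibly randomized rules for choosing actions from the observed data. The rules may depend on $P_n$. Some results use the following conditions.

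\begin{assumption} \label{a:timing}
Every analysis has $t_\nu\ge d$.
\end{assumption}

\begin{assumption} \label{a:concave}
Enrollment never speeds up: every curve $e$ is concave on $[0,\infty)$.
\end{assumption}

Both hold in \citet{qian}, where enrollment runs at a constant rate until it stops and each analysis has some primary outcomes.

Lastly, fix $\tau\ge\sigma$. A \emph{completers-only design} is a possibly randomized rule that, when the amount of completers is $m'$, sees only
\[
Z(s)=\Delta s+\tau B(s),\qquad 0\le s\le m',
\]
with an independent standard Brownian motion $B$ for each subpopulation. This is the usual large-sample form of monitoring an estimator computed from completers. The choice $\tau=\sigma$ corresponds to efficient adjustment for baseline variables, and $\tau=\sigma_u$ to no adjustment.

\section{Best Possible Gain from Pipeline Data} \label{sec:main}

\subsection{Formula for the Replacement Factor}

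The \emph{$\kappa$-dilation} of a schedule has the same tree, analysis times $\kappa t_\nu$, and curves $t\mapsto\kappa e(t/\kappa)$. It uses the same enrollment rates and holds each one $\kappa$ times as long, so every sample size is multiplied by $\kappa$. The delay $d$ is unchanged. The amount of completers at $\nu$ is therefore
\[
m'_\kappa(\nu)=\kappa\, e_\nu(t_\nu-d/\kappa),
\]
which is continuous and nondecreasing in $\kappa$.

\begin{definition}
A number $\kappa>0$ is a \emph{replacement factor} for a schedule if there are directions $c$, one per subpopulation, with the following property. For every design and every subsequence of $n$, there are a further subsequence and a completers-only design on the $\kappa$-dilation such that, for all $\Delta\in\mathbb R^G$, the law of the whole action sequence under $P_{n,(\Delta-\Delta^*)c}$ converges to its law under the completers-only design with drift $\Delta$.
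\end{definition}

The replacement inherits every asymptotic guarantee that the original design gives for all local alternatives with a specified effect. This includes power and familywise Type I error. At the reference law, the distribution of its sample size is that of the original, scaled by $\kappa$.

\begin{theorem} \label{t:char}
Suppose Assumptions \ref{a:model} and \ref{a:local} hold. For any schedule and any $\kappa>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa$ is a replacement factor.
\item[(ii)] Each subpopulation has a direction $c$ with $\tau^2I_c\{m(\nu)\}\le m'_\kappa(\nu)$ at every analysis $\nu$.
\item[(iii)] In each subpopulation, for all probability weights $(w_\nu)$ on the analyses,
\begin{equation}
\tau^2 I\Big\{\sum_\nu w_\nu m(\nu)\Big\}\le\sum_\nu w_\nu m'_\kappa(\nu). \label{eq:mix}
\end{equation}
\end{enumerate}
\end{theorem}

So the single-analysis variance formula governs all designs, provided that it is evaluated at \emph{mixtures} of analyses. For concave enrollment the worst mixture can be found. Write $\cI(t)=\{\sum_j\sigma_j^2/(t-d_j)\}^{-1}$ for the information at time $t>d$ under enrollment at rate one, and define
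\begin{equation}
\kappa_0=\sup_{t>d}\frac{\tau^2\cI(t)+d}{t}. \label{eq:kappa}
\end{equation}
If $G>1$, take the largest value over the subpopulations.

\begin{theorem} \label{t:concave}
Suppose Assumptions \ref{a:model} and \ref{a:local} hold. Then $\kappa_0$ is a replacement factor for every schedule satisfying Assumptions \ref{a:timing} and \ref{a:concave}. Each smaller number fails for some such schedule.
\end{theorem}

\subsection{Impact of Short-term Outcomes and Baseline Variables}

\begin{corollary} \label{c:closed}
The constant \eqref{eq:kappa} satisfies the following.
\begin{enumerate}
\item[(i)] Let $\tau=\sigma$ and $0<\ell\le1$. If $d_j\ge(1-\ell)d$ for all $j<J$ with $\sigma_j>0$, then
\[
\kappa_0\le1+\frac{q\ell}{\{1+\sqrt{(1-q)\ell}\}^2},
\]
with equality if these delays all equal $(1-\ell)d$. In particular $\kappa_0\le2/(1+\sqrt{1-q})$, for any number and timing of short-term outcomes.
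\item[(ii)] Let $J=2$ and $\tau=\sigma_u$. Put $v=1-R^2_W+\gamma/2$ and $r=1-R^2_W-R^2_{L\mid W}$. If $v^2\le r$, then $\kappa_0=1/v$. Otherwise $\kappa_0\le(1+v-2\sqrt r)/(v-r)$, with equality if $d_1=0$.
\end{enumerate}
\end{corollary}

By (ii), a baseline variable with $R^2_W=q$ and $\gamma=0$, used alone, has factor $1/(1-q)$. An equally prognostic short-term outcome has factor at most $1+q/4+O(q^2)$. Part (ii) also gives a threshold. If $R^2_{L\mid W}+\gamma/2\le v(1-v)$, then pipeline data do not raise $\kappa_0$ above $1/v$, the relative efficiency at the end of the trial.

To see where the square root comes from, let $\tau=\sigma$, let $d_j=0$ for $j<J$, and put $\kappa=2/(1+\sqrt{1-q})$. Take $c_J=\sqrt{1-q}$, with the other $c_j$ proportional to $\sigma_j^2$. At a time $t\ge d$,
\[
\sigma^2I_c=(\kappa-1)e(t)+e(t-d)\le\kappa\, e(t-d/\kappa)
\]
by concavity of $e$. The right side is the amount of completers in the dilated trial. This one direction thus works at every analysis on every branch, although it is least favorable only at one value of $e(t-d)/e(t)$.

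\subsection{Impact of Accelerating Enrollment and of Early Analyses} \label{sec:accel}

Rates rise when new sites open, or when capacity is moved from a dropped subpopulation to the others. Say that a curve has \emph{acceleration at most $\rho$} if it is absolutely continuous and its rate satisfies $e'(s')\le\rho e'(s)$ for $0<s<s'$.

\begin{theorem} \label{t:rho}
Suppose Assumptions \ref{a:model} and \ref{a:local} hold, with $\tau=\sigma$ and $q>0$. For $\rho\ge1$, let $\kappa_\rho$ be the unique root $\kappa>1$ of
\begin{equation}
\sqrt{q(\kappa-1)}+\sqrt{(1-q)\rho}=\sqrt{1+(\rho-1)/\kappa}, \label{eq:rho}
\end{equation}
maximized over subpopulations if $G>1$. Then $\kappa_\rho$ is a replacement factor for every schedule that satisfies Assumption~\ref{a:timing} and whose curves have acceleration at most $\rho$. If $d_j=0$ for all $j<J$, each smaller number fails for some such schedule. The root satisfies
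\[
\kappa_\rho=1+\frac{\rho}{(1+\sqrt\rho)^2}\,q+o(q)\quad(q\to0),\qquad \kappa_\rho\to\frac1{1-q}\quad(\rho\to\infty).
\]
\end{theorem}

For $q=0.3$, the factor is $1.09$ at $\rho=1$ and $1.12$ at $\rho=2$, and its limit is $1.43$.

Assumption~\ref{a:timing} cannot be removed from Theorem~\ref{t:concave}. Let $\tau=\sigma$, $q>0$, and $d_j=0$ for $j<J$. Enroll at rate one, with analyses at times $(1-q)d$ and $t>d$. If $\kappa<1/(1-q)$, the first dilated analysis has no completers, so Theorem~\ref{t:char}(ii) forces $c_j=0$ for $j<J$. The second analysis then requires $(t-d)/(1-q)\le\max(\kappa t-d,0)$, which fails for large $t$.

\section{Expected Sample Size of Group Sequential Designs} \label{sec:ess}

In this section $G=1$ and enrollment runs at rate one. As in \citet{hj}, a design stops enrollment at a data-dependent time $T_n$, waits for the pipeline, and then accepts or rejects the null hypothesis. We allow any stopping rule, including continuous monitoring, as long as $T_n$ is bounded by a constant that does not depend on $n$.

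Fix $\alpha,\beta\in(0,1)$ and $\delta>0$. The design is \emph{valid} if, for every $\theta$, its rejection probability under $P_{n,\theta}$ has limit superior at most $\alpha$ when $\Delta\le0$, and limit inferior at least $1-\beta$ when $\Delta\ge\delta$. Define
\[
N=\liminf_nE_{P_n}T_n,\qquad \bar N=\sup_{\theta:\,\sum_j\theta_j=0}\ \limsup_nE_{P_{n,\theta}}T_n .
\]
Thus $N$ is the expected sample size at the reference law, and $\bar N$ is its worst case among local alternatives with the same effect.

Let $\Nc$ be the infimum of the expected sample size, at drift $\Delta^*$, over completers-only group sequential designs with the same rate, delay and error constraints. These may use any finite set of analysis times.

\begin{theorem} \label{t:ess}
Suppose Assumptions \ref{a:model} and \ref{a:local} hold. Parts (i)--(iii) hold for all $\alpha,\beta,\delta$ and every valid design.
\begin{enumerate}
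\item[(i)] If $T_n\ge d$, then $\Nc\le\kappa_0N$.
\item[(ii)] If $T_n\ge d$ and the supremum in \eqref{eq:kappa} is attained at some $t_0<N$, then $\Nc\le\tau^2\cI(N)+d$.
\item[(iii)] Without the condition $T_n\ge d$, we have $\Nc\le\kappa_0\bar N$.
\item[(iv)] Let $\Delta^*=0$ and $t>d$. There are error rates $\alpha_\delta,\beta_\delta\to0$ and valid two-stage designs with $T_n\ge t$ such that, as $\delta\to\infty$,
\[
N=\bar N\to t,\qquad\liminf\Nc\ge\tau^2\cI(t)+d .
\]
Hence none of (i)--(iii) can be improved uniformly in $\alpha,\beta,\delta$.
\end{enumerate}
\end{theorem}

For $\tau=\sigma$, part (i) and Corollary~\ref{c:closed} give
\begin{equation}
N\ge\frac{1+\sqrt{1-q}}2\,\Nc. \label{eq:cap}
\end{equation}
This holds even if the design was tailored to the reference law and that law is the truth. Part (ii) is stronger when the pipeline is a small part of the trial. It says that the single-analysis information, evaluated at the expected sample size, bounds the gain. Part (iii) covers designs that stop on short-term outcomes alone. Such a design cannot beat the bound uniformly over the local alternatives with a given effect.

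\section{Applying the Bounds to MISTIE-II} \label{sec:app}

For the MISTIE-II data, \citet{qian} estimate $R^2_W=0.36$, $R^2_{L\mid W}=0.08$ and $\gamma=0.02$. Then $v=0.65$, $r=0.56$ and $q=0.09/0.65$. By \eqref{eq:cap}, a design that waits for the first primary outcomes saves at most 3.6\% over the best baseline-adjusted completers-only design. Since $v^2\le r$, its saving over the best unadjusted design is at most 35\%.

Table~\ref{tab} gives the bounds for three of their simulation settings, in which $\ell=5/6$. The last column is only a rough comparison, since it comes from particular designs at finite sample sizes.

\begin{table}[htbp]
\caption{Largest asymptotic saving over the best unadjusted design, from Theorem~\ref{t:ess}(i), and the saving under the null in the simulations of \citet{qian}. All rows have $\gamma=0$.}
\label{tab}
\begin{center}
\begin{tabular}{lccccc}
\hline
Prognostic & $R^2_W$ & $R^2_{L\mid W}$ & $\kappa_0$ & $1-1/\kappa_0$ & Simulated saving\\
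\hline
$W$ and $L$ & 0.35 & 0.08 & 1.54 & 35\% & 29.2\%\\
$W$ only & 0.35 & 0 & 1.54 & 35\% & 28.6\%\\
$L$ only & 0 & 0.30 & 1.08 & 7.4\% & 2.8\%\\
\hline
\end{tabular}
\end{center}
\end{table}

In the last row the pipeline holds 69 participants and $t_0$ corresponds to 122 participants. At an expected sample size of 309, the bound in Theorem~\ref{t:ess}(ii) is 324. To the accuracy of the asymptotics, any design of that size covered by the theorem owes at most 15 participants to the short-term outcome.

\section{Discussion} \label{sec:disc}

The bounds rely on the model leaving the law of $Y$ given the earlier variables unrestricted. A surrogacy assumption can exclude our submodel and allow larger savings; see \citet{wang} for a single analysis. Short-term outcomes can also help with dropout, which we did not consider.

Our results are local and asymptotic. The replacing design is randomized and is defined in the Brownian limit, so it serves as a benchmark. We assumed fixed randomization probabilities. In Theorems~\ref{t:concave} and~\ref{t:rho}, sharpness refers to replacement by dilation. Theorem~\ref{t:ess}(iv) gives sharpness against all completers-only group sequential designs, at a constant rate.

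Two questions remain open. The first is the largest saving at a given pair of error rates, such as $\alpha=0.025$ and $\beta=0.2$. Our bound holds there, but we show that it is approached only as the error rates vanish. The second is whether Theorem~\ref{t:ess}(i) holds at the reference law itself without the condition $T_n\ge d$.

\newpage
\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

Section~\ref{s:proofs} proves the results of the main text using two auxiliary lemmas, which are proved in Section~\ref{s:aux}.

\section{Proofs} \label{s:proofs}

\subsection{Preliminaries} \label{s:prelim}

Integrating the factors of $dP_{n,\theta}/dP_n$ in the order $j=J,J-1,\dots$ shows that $P_{n,\theta}$ is a probability law with the same law of $A$ given $W$. So it is in the model. The sum of all the $D_j$ telescopes:
\[
\sum_{j=0}^JD_j=Q_0(1)-Q_0(0)-\psi(P_n)+2(2A-1)\{Y-Q_0(A)\}.
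\]
By Assumption~\ref{a:model}, every $P$ in the model therefore satisfies
\begin{equation}
\psi(P)=\psi(P_n)+\sum_{j=0}^JE_PD_j. \label{eq:unb}
\end{equation}
The $D_j$ are bounded, centered and uncorrelated under $P_n$. Expanding the density in \eqref{eq:unb} gives $\sqrt n\,\psi(P_{n,\theta})\to\Delta^*+\sum_j\theta_j$.

By the Cauchy--Schwarz inequality,
\begin{equation}
I(m)=\min_cI_c(m), \label{eq:cs}
\end{equation}
where the minimum is over directions. It is attained at $c_j=I(m)\sigma_j^2/m_j$, or at a coordinate vector if some $m_j=0$. In both cases the minimizer is a probability vector.

Let $\Phi$ be the standard normal distribution function. Suppose $P$ and $Q$ are laws of $Z$ on $[0,s]$ with deterministic drifts that differ by a function $f$, and put $\lambda^2=\tau^{-2}\int_0^sf^2$. The Neyman--Pearson lemma gives
\begin{equation}
Q(F)\le\Phi[\Phi^{-1}\{P(F)\}+\lambda] \label{eq:np}
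\end{equation}
for every event $F$, which may also involve independent randomization.

We next describe the limit of a trial on a given schedule. In each subpopulation, cut the axis of participants at $0$ and at all the values $m_j(\nu)$. A \emph{block} $b$ consists of a subpopulation, an index $j$, and an interval $(s,s']$ between consecutive cuts. Write $|b|=s'-s$. The block is \emph{observed at $\nu$} if $s'\le m_j(\nu)$. Under $\theta$, let the variables $\xi_b\sim N(\theta_j|b|,\sigma_j^2|b|)$ be independent.

A \emph{Gaussian design} assigns to each node or leaf $h$ a function $p_h(\xi)\ge0$, the conditional probability of reaching $h$. We require $p_{\rm root}=1$. For each analysis $\nu$, the functions attached to its children must sum to $p_\nu$ and depend only on the blocks observed at $\nu$. These conditions are understood almost surely.

\begin{lemma} \label{l:limit}
For every design on a schedule and every subsequence of $n$, there are a further subsequence and a Gaussian design such that $P_{n,\theta}(\text{reach }h)\to E_\theta p_h$ for all $\theta$ and $h$.
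\end{lemma}

\begin{lemma} \label{l:sim}
Fix a Gaussian design and a direction $c$ in each subpopulation. There is a randomized rule on the same tree that, at each analysis $\nu$, uses $Z$ only on $[0,\tau^2I_c\{m(\nu)\}]$ and that reaches each $h$ with probability $E_{(\Delta-\Delta^*)c}\,p_h$, for every drift $\Delta\in\mathbb R^G$.
\end{lemma}

Lemma~\ref{l:limit} is a version, for partial follow-up, of the representation theorems of \citet{hp} and \citet{adusumilli}. Lemma~\ref{l:sim} uses the idea of comparing experiments by simulation \citep{blackwell}, which \citet{greenshtein} studied for sequential experiments.

\subsection{Proof of Theorem \ref{t:char}}

\begin{proof}
Fix a subpopulation and define
\[
F(c,w)=\sum_\nu w_\nu\big[\tau^2I_c\{m(\nu)\}-m'_\kappa(\nu)\big].
\]
Since $I_c$ is linear in $m$, \eqref{eq:cs} shows that (iii) is the statement $\max_w\min_cF(c,w)\le0$, where $c$ may be restricted to probability vectors. So (ii) implies (iii). A continuous function on a product of two simplices that is convex in $c$ and linear in $w$ satisfies $\min_c\max_wF=\max_w\min_cF$ \citep{sion}. Hence (iii) implies (ii).

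Assume (ii). Apply Lemma~\ref{l:limit} and then Lemma~\ref{l:sim}. The resulting rule uses only the part of $Z$ that is available in the $\kappa$-dilation. This proves (i).

Suppose (ii) fails in some subpopulation, and let $c$ be any direction for it. Some analysis $\nu$ has $i=I_c\{m(\nu)\}>m'_\kappa(\nu)/\tau^2$. Consider a design that moves to $\nu$ regardless of the data. There it takes a specified action if and only if
\[
\frac1{\sqrt n}\sum_j\frac{c_j}{\sigma_j^2}\sum_{k\le nm_j(\nu)}D_{j,k}>0,
\]
where $D_{j,k}$ is the value of $D_j$ for the $k$th participant. Under $\theta=uc$ the statistic converges in law to $N(ui,i)$, so the action has limiting probability $\Phi(u\sqrt i)$. Hold the other subpopulations fixed. A matching completers-only design would take the action with probability $1/2$ at $u=0$. By \eqref{eq:np}, it would take it with probability at most $\Phi\{u\sqrt{m'_\kappa(\nu)}/\tau\}<\Phi(u\sqrt i)$ at $u>0$. So (i) fails.
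\end{proof}

\subsection{Proof of Theorem \ref{t:concave}} \label{s:concave}

\begin{proof}
Letting $t\to\infty$ in \eqref{eq:kappa} shows that $\kappa_0\ge\tau^2/\sigma^2\ge1$. By continuity it suffices to verify \eqref{eq:mix} for every $\kappa>\kappa_0$. Given weights $w$, put
\[
f(u)=\sum_\nu w_\nu e_\nu(t_\nu-u),\qquad 0\le u\le d.
\]
By Assumptions \ref{a:timing} and \ref{a:concave}, $f$ is concave. It is also nonnegative and nonincreasing. Inequality \eqref{eq:mix} reads
\begin{equation}
\tau^2I[\{f(d_j)\}_j]\le\kappa f(d/\kappa). \label{eq:f}
\end{equation}
Replace $f$ by a supporting line at the interior point $d/\kappa$. The right side is unchanged. The left side does not decrease, because the line lies above $f$ and $I$ is nondecreasing in each coordinate.

If the line is constant, \eqref{eq:f} follows from $\tau^2/\sigma^2\le\kappa$. Otherwise the line is $u\mapsto a(t-u)$ with $a>0$, and $t\ge d$ because it is nonnegative at $d$. By homogeneity of $I$, \eqref{eq:f} becomes $\tau^2\cI(t)\le\kappa t-d$, with $\cI(d)=0$. This holds by \eqref{eq:kappa}.

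If $\kappa<\kappa_0$, then in some subpopulation there is a $t>d$ with $\tau^2\cI(t)>\max(\kappa t-d,0)$. For the schedule with rate one and a single analysis at $t$, inequality \eqref{eq:mix} fails.
\end{proof}

\subsection{Proof of Corollary \ref{c:closed}}

\begin{proof}
Reducing a delay $d_j$ with $j<J$ can only increase $\cI$. For the upper bounds it is therefore enough to treat the stated cases of equality. Rescale time so that $d=1$, and write $t=1+u$.

In case (i), $\sigma^2\cI(t)=u+q\ell u/\{u+(1-q)\ell\}$. The ratio in \eqref{eq:kappa} is
\[
1+\frac{q\ell u}{(u+1)\{u+(1-q)\ell\}}.
\]
It is largest at $u=\sqrt{(1-q)\ell}$, which gives the stated value. For $\ell=1$ this value is $2/(1+\sqrt{1-q})$.

In case (ii) the ratio is $u/(vu+r)+1/(u+1)$. Its derivative has the sign of $\sqrt r-r-(v-\sqrt r)u$. If $v\le\sqrt r$, the supremum is the limit $1/v$ at infinity. Since $\kappa_0\ge\tau^2/\sigma^2=1/v$ for all delays, equality then holds for all delays. If $v>\sqrt r$, the maximum is at $u=(\sqrt r-r)/(v-\sqrt r)$ and equals $(1+v-2\sqrt r)/(v-r)$.
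\end{proof}

\subsection{Proof of Theorem \ref{t:rho}}

\begin{proof}
Since $m'_\kappa$ is nondecreasing in $\kappa$, we may treat one subpopulation at a time. The left side of \eqref{eq:rho} is increasing in $\kappa$ and the right side is nonincreasing. The left side is the smaller at $\kappa=1$ and the larger at $\kappa=1/(1-q)$. So there is a unique root $\kappa$, and it lies strictly between these values. Put
\[
x=\frac{\kappa(\kappa-1)}{\rho+\kappa-1},\qquad y=\frac{\kappa\rho}{\rho+\kappa-1}.
\]
Then $x+y=\kappa$ and $x\rho=y(\kappa-1)$, and \eqref{eq:rho} says that $\sqrt{qx}+\sqrt{(1-q)y}=1$. Hence
\[
c_J=\sqrt{(1-q)y},\qquad c_j=\sqrt{qx}\,\frac{\sigma_j^2}{q\sigma^2}\quad(j<J)
\]
is a direction. Consider an analysis at time $t\ge d$ and put $s=t-d/\kappa$. The average rate on $[s,t]$ is at most $\rho$ times the average rate on $[t-d,s]$, so
\[
e(t)-e(s)\le\frac{\rho}{\kappa-1}\{e(s)-e(t-d)\}.
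\]
It follows that
\begin{equation}
\sigma^2I_c(m)\le xe(t)+ye(t-d)\le\kappa e(s). \label{eq:chain}
\end{equation}
This is condition (ii) of Theorem~\ref{t:char}.

For sharpness let $d_j=0$ for $j<J$. Take one analysis at time $t$, with rate one before $s$ and rate $\rho$ after $s$. Both inequalities in \eqref{eq:chain} are then equalities. The direction $c$ attains the minimum in \eqref{eq:cs} if
\[
\frac{e(t-d)}{e(t)}=\sqrt{\frac{(1-q)(\kappa-1)}{q\rho}}.
\]
The right side is in $(0,1)$ because $\kappa<1/(1-q)$. The left side is $(t-d)/\{t+(\rho-1)d/\kappa\}$, which takes every value in $(0,1)$ as $t$ ranges over $(d,\infty)$. For the resulting schedule, $\sigma^2I(m)=m'_\kappa>m'_{\kappa'}$ whenever $\kappa'<\kappa$. So \eqref{eq:mix} fails for $\kappa'$.

Finally, write $\kappa-1=qz^2$ with $z>0$. As $q\to0$, $z$ stays bounded, and expanding \eqref{eq:rho} gives $(\rho-1)z^2+2\sqrt\rho\,z-\rho\to0$. Thus $z\to\sqrt\rho/(1+\sqrt\rho)$. Dividing \eqref{eq:rho} by $\sqrt\rho$ gives the limit as $\rho\to\infty$.
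\end{proof}

\subsection{Proof of Theorem \ref{t:ess}}

\begin{proof}
For (i)--(iii), pass to a subsequence along which $E_{P_n}T_n\to N$. Round $T_n$ up to a finite grid of positive times that has mesh $\varepsilon$ and contains $d$, and ignore the extra participants in the final test. This gives a valid design on a schedule. At each grid time $t$ it either continues, or stops and holds a decision analysis at $t+d$. The curves $\min(s,T)$ are concave for $s\ge0$. In (i) and (ii) we start the grid at $d$. Lemma~\ref{l:limit} gives a Gaussian design that satisfies the error constraints for all $\theta$ and has $E_0T\le N+\varepsilon$.

\medskip
(i) By Theorems~\ref{t:char} and~\ref{t:concave} and Lemma~\ref{l:sim}, a completers-only design on the $\kappa_0$-dilation has the same law of actions along some submodel $\theta=(\Delta-\Delta^*)c$. It satisfies the error constraints and enrolls at rate one until time $\kappa_0T$. So $\Nc\le\kappa_0(N+\varepsilon)$, and we let $\varepsilon\to0$.

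\medskip
(ii) Let $c$ attain \eqref{eq:cs} at $m_j=N-d_j$. Put
\[
a_1=\tau^2\sum_jc_j^2/\sigma_j^2,\qquad a_0=\tau^2\sum_jc_j^2d_j/\sigma_j^2.
\]
Then $\tau^2I_c$ equals $a_1t-a_0$ at an interim analysis at time $t\ge d$, and $a_1t$ at the corresponding decision analysis. By \eqref{eq:cs},
\[
a_1t_0-a_0+d\ge\kappa_0t_0,\qquad a_1N-a_0+d=\tau^2\cI(N)+d\le\kappa_0N.
\]
Hence $(d-a_0)/t_0\ge\kappa_0-a_1\ge(d-a_0)/N$. As $t_0<N$, this gives $a_0\le d$.

Move the interim analysis at time $t$ to time $a_1t-a_0+d$. The amount of completers is then $a_1t-a_0$. After a stop, it is $a_1t-a_0+d\ge a_1t$ at the decision analysis. So the rule of Lemma~\ref{l:sim} is a completers-only design on these times. It satisfies the error constraints and has expected sample size at most $a_1(N+\varepsilon)-a_0+d$. Let $\varepsilon\to0$.

\medskip
(iii) We use Hunt--Stein averaging \citep[see][]{kiefer} to make the stops before time $d$ independent of the data. Let $H=\{\eta:\sum_j\eta_j=0\}$. For $\eta\in H$, adding $\eta_j|b|$ to each argument $\xi_b$ gives a Gaussian design that behaves at $\theta$ as the original does at $\theta+\eta$. It satisfies the error constraints and has $E_0T\le\bar N+\varepsilon$.

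Average these designs over balls in $H$ with radii tending to infinity, and take a weak-$*$ limit in $L^\infty$ along a subsequence. The conditions defining a Gaussian design are weak-$*$ closed, and each $E_\theta$ is weak-$*$ continuous. So the limit $(p_h)$ is a Gaussian design with the same bounds. The relative volume of the symmetric difference between a large ball and a fixed translate of it tends to zero. Therefore $E_\theta p_h$ depends on $\theta$ only through $\sum_j\theta_j$.

Let $h$ be the node reached by stopping at a grid time $t<d$. No block with index $J$ is observed at time $t$, so $E_\theta p_h$ does not depend on $\theta_J$. It is therefore a constant $\pi_t$. Let $S_t$ be the vector of sums, for each $j$, of the blocks observed at the decision analysis $h$. This vector is complete and sufficient for those blocks, so $E(p_h\mid S_t)=\pi_t$. Replace $p_h$, and the functions attached to its children, by their conditional expectations given $S_t$.

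Similarly, the interim analysis $\nu$ at time $d$ is reached with constant probability $\pi=1-\sum_t\pi_t$. Let $S$ be the vector of sums of the blocks observed at $\nu$, so that $E(p_\nu\mid S)=\pi$. Replace the functions attached to $\nu$ and its descendants by their conditional expectations given $S$ and the blocks not observed at $\nu$. By sufficiency, none of these replacements changes any expectation $E_\theta p_h$.

The result is a Gaussian design that decides at time $0$, by randomization alone, whether to stop at some $t<d$ or to go on to $d$. All its other analyses are at times at least $d$. An analysis at time $0$ contributes zero to the function $f$ in Section~\ref{s:concave}, so \eqref{eq:mix} still holds with $\kappa_0$. The argument for (i) now gives $\Nc\le\kappa_0(\bar N+\varepsilon)$.

\medskip
(iv) At any analysis, let $\hat\psi$ be $\psi(P_n)$ plus the sum over $0\le j\le J$ of the sample means of the observed $D_j$. By \eqref{eq:unb} it is unbiased throughout the model. By the central limit theorem for bounded summands, $\sqrt n(\hat\psi-\psi)$ converges in law to $N\{0,1/I(m)\}$. This holds along any sequence of laws in the model that approaches $P_n$ in total variation, and in particular along $P_{n,\theta}$.

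At time $t$, stop and accept if $\sqrt n\,\hat\psi\le\sqrt\delta$. Otherwise enroll until $5t$, and reject if the final value of $\sqrt n\,\hat\psi$ exceeds $\delta/2$. This design is valid for
\[
\alpha_\delta=\Phi\Big(-\frac{\delta\sqrt{5t}}{2\sigma}\Big),\qquad\beta_\delta=\alpha_\delta+\Phi\big\{-(\delta-\sqrt\delta)\sqrt{\cI(t)}\big\}.
\]
It has $N=\bar N=t+4t\,\Phi\{-\sqrt{\delta\cI(t)}\}\to t$. The number $5t/(4\sigma^2)$ exceeds both $\cI(t)$ and $d/\tau^2$. In particular $\Phi^{-1}(\beta_\delta)/\delta\to-\sqrt{\cI(t)}$.

Now take any completers-only design with these error rates and stopping time $T'$. Fix $s$ with $d<s<\tau^2\cI(t)+d$. Let $Q$ give $Z$ drift $0$ on $[0,s-d]$ and drift $\delta$ on $(s-d,s]$. The event $\{T'\le s\}$ depends on $Z$ only through $[0,s-d]$, so it has the same probability under $Q$ as under drift $0$. On this event, the final decision depends on $Z$ only through $[0,s]$. Apply \eqref{eq:np} to $\{T'\le s,\text{ reject}\}$ with $P$ having drift $0$, and to $\{T'\le s,\text{ accept}\}$ with $P$ having drift $\delta$. We obtain
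\[
Q(T'\le s)\le\Phi\Big\{\Phi^{-1}(\alpha_\delta)+\frac{\delta\sqrt d}\tau\Big\}+\Phi\Big\{\Phi^{-1}(\beta_\delta)+\frac{\delta\sqrt{s-d}}\tau\Big\}.
\]
The right side does not depend on the design and tends to zero. Hence $\liminf\Nc\ge s$. Letting $s$ increase to $\tau^2\cI(t)+d$ finishes the proof.
\end{proof}

\section{Proof of Auxiliary Lemmas} \label{s:aux}

\subsection{Proof of Lemma \ref{l:limit}}

\begin{proof}
Generate in advance the full data of every participant who could be enrolled. For a block $b$ with index $j$ and interval $(s,s']$, write $k\in b$ if $ns<k\le ns'$. For a vector $u=(u_b)$, define
\[
\xi_{n,b}=\frac1{\sqrt n}\sum_{k\in b}D_{j,k},\qquad\Lambda_n(u)=\prod_b\prod_{k\in b}\Big(1+\frac{u_bD_{j,k}}{\sigma_j^2\sqrt n}\Big).
\]
For large $n$, $\Lambda_n(u)$ is a probability density with respect to the reference law. The choice $u_b=\theta_j$ corresponds to sampling from $P_{n,\theta}$.

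Under the reference law the $D_j$ are bounded and uncorrelated. Hence $\xi_n$ converges in law to $\xi$ with $\theta=0$. A Taylor expansion and the law of large numbers give
\[
\log\Lambda_n(u)=\sum_b\frac{u_b\xi_{n,b}-u_b^2|b|/2}{\sigma_j^2}+o_P(1).
\]
The leaf reached by the design takes finitely many values. Along a further subsequence it therefore converges in law jointly with $\xi_n$. Let $p_h(\xi)$ be the conditional probability, in the limit, that the branch passes through $h$. Then $p_{\rm root}=1$, and the functions attached to the children of $\nu$ sum to $p_\nu$.

We use Le Cam's third lemma \citep[Theorem 6.6]{vdv}: if statistics $X_n$ and densities $\Lambda_n$ converge jointly in law to $(X,\Lambda)$ with $E\Lambda=1$, then $Ef(X_n)\Lambda_n\to Ef(X)\Lambda$ for bounded continuous $f$. It shows that the probability of reaching $h$ under $\Lambda_n(u)$ converges to $E_up_h$. Here $E_u$ refers to independent $\xi_b\sim N(u_b|b|,\sigma_j^2|b|)$.

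It remains to check that no unobserved data are used. Let $h$ be a child of $\nu$. Whether $h$ is reached is determined by the data available at $\nu$ and by independent randomization. For each participant, the factors of $\Lambda_n(u)$ not observed at $\nu$ are those with $j$ above some threshold. They integrate to one given the observed data, by taking $j=J,J-1,\dots$ in turn. So $E_up_h$ does not depend on the $u_b$ of unobserved blocks.

Let $\bar p_h$ be the conditional expectation of $p_h$ given the observed blocks, at $u=0$. The last paragraph shows that $E_u(p_h-\bar p_h)=0$ for all $u$. By completeness of the normal location family, $p_h=\bar p_h$ almost surely.
\end{proof}

\subsection{Proof of Lemma \ref{l:sim}}

\begin{proof}
The rule builds synthetic blocks as it moves down the tree, separately in each subpopulation. At an analysis $\nu$, put $i=I_c\{m(\nu)\}$. Let $i^-\le i$ be the same quantity at the parent of $\nu$, with $i^-=0$ at the root. Under $\theta=(\Delta-\Delta^*)c$, the blocks first observed at $\nu$ have the sufficient statistic
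\[
S=\sum_{b\text{ new at }\nu}\frac{c_j\xi_b}{\sigma_j^2}\ \sim\ N\{(\Delta-\Delta^*)(i-i^-),\ i-i^-\}.
\]
Their conditional law given $S$ does not depend on $\Delta$. Under drift $\Delta$, the variable
\[
S'=\frac{Z(\tau^2i)-Z(\tau^2i^-)}{\tau^2}-\Delta^*(i-i^-)
\]
has the same law as $S$. The rule draws the new blocks from their conditional law given $S=S'$. It then moves to the child $h$ with probability $p_h/p_\nu$, evaluated at the synthetic blocks. If $p_\nu=0$, it moves arbitrarily. This uses $Z$ only on $[0,\tau^2i]$.

Fix a branch, and generate the synthetic blocks for all of its analyses whether or not the rule follows it. Different analyses on the branch use disjoint increments of $Z$. So these blocks have exactly the joint law of the true blocks under $\theta=(\Delta-\Delta^*)c$. Given the blocks, the probability of following the branch as far as $h$ is a telescoping product equal to $p_h$. Taking expectations proves the lemma.
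\end{proof}

\end{document}
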